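\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xu}{\mathcal{X}_u}

\begin{document}
\title{On Model-Independent Schedules for the Infinite-Horizon\\ Linear Sensor Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a sensor schedule has to know about the system it serves. The process is linear, time-invariant and Gaussian, its noise covariances are positive definite, and one of $M$ sensors is read per step. We prove that one fixed sequence of numbers yields, for any positive sensor frequencies $q$, a schedule with two guarantees for all such systems in all dimensions $n$. First, it keeps the Kalman covariance bounded whenever some schedule does. For $M\ge2$ no periodic schedule has this property, and an i.i.d.\ schedule almost surely lacks it. Second, let the total signal-to-noise ratio per step be at most $\delta\le1$, and suppose that $\Delta=\delta\log^4(4n/(\delta q_{\min}))$ is below an absolute constant. Then the average cost is within a factor $1+O(\Delta)$ of the convex relaxation at $q$. If $q$ solves the relaxation, the same factor bounds the loss against the best schedule designed for the model. A loss of order $\delta$ is shown to be unavoidable. The sequence is obtained by a probabilistic argument. For two equally used sensors, the explicit Rudin--Shapiro schedule has the first guarantee, and has the factor $1+O(n\delta)$ when $n\delta$ is small.
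\end{abstract}

\section{Introduction}

When a Kalman filter cannot read all of its sensors at once, a schedule must decide which one is read at each step. The choice determines both whether the estimation error stays bounded and how large it is on average. A recent survey of this and related problems is~\cite{survey}.

For linear Gaussian processes on an infinite horizon, Zhao, Zhang, Hu, Abate and Tomlin~\cite{zhao} showed that the optimal average cost does not depend on the initial covariance and that periodic schedules come arbitrarily close to it; see also~\cite{mo}. Constructions of schedules fall mainly into three groups: (i) periodic, greedy and tree-search designs~\cite{zhang,jawaid,vitus}; (ii) designs that compute sensor frequencies from a relaxed problem and then implement them~\cite{gupta,leny}; and (iii) designs that sparsify a finite-horizon Gramian~\cite{siami}.

The first and third groups compute the order of the readings from the model. This matters, because the dynamics can resonate with the sampling pattern~\cite{park}, and a schedule that is excellent for one system can miss a mode of another. If the dimension $n$ is known, reading each sensor $n$ times in a row avoids the resonance, at the price of long waits for the other sensors. The second group passes only a vector of frequencies to the scheduler. In continuous time, fast switching then attains the relaxed cost in the limit~\cite{leny}. As pointed out in~\cite{zhao}, this device is unavailable in discrete time, where the frequencies are implemented by random draws~\cite{gupta}. Random draws control the expected covariance, but their sample paths are unbounded even for a scalar random walk that only one sensor can see.

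This paper shows that the random draws can be replaced by a single sequence, fixed once for all systems, all numbers of sensors and all positive frequency vectors $q$. The noise covariances are assumed positive definite throughout, and the dynamics may be unstable.
\begin{enumerate}
\item The resulting schedule has bounded covariance for every system that admits any such schedule. Every window of $O((n/q_{\min})\log(2n/q_{\min}))$ steps observes all the modes that do not decay (Theorem~\ref{thm:feas}).
\item Suppose that the total signal-to-noise ratio per step is at most $\delta\le1$ and that $\Delta=\delta\log^4(4n/(\delta q_{\min}))$ is small. Apart from a vanishing transient, the covariance is then within a factor $1+O(\sqrt\Delta)$ of the relaxed covariance, at every time and in every direction (Theorem~\ref{thm:track}). With the optimal relaxed frequencies, the average cost is within a factor $1+O(\Delta)$ of the true optimum (Corollary~\ref{cor:opt}).
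\item For small $\delta$, every fixed two-sensor schedule loses a factor $1+\Omega(\delta)$ on some planar system whose optimal frequencies are $(\frac12,\frac12)$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus, for weak measurements such as those produced by fast sampling, knowing more than the optimal frequencies is worth a relative gain of order $\delta$ in the worst case, up to logarithms.

The closest ideas come from sampling theory. Olevskii and Ulanovskii~\cite{ou} and Matei and Meyer~\cite{mm} found universal sampling sets for band-limited signals, with stability constants that depend on the spectrum. Avron et al.~\cite{avron} gave a universal sampling distribution on a finite interval, which succeeds with high probability for each given spectrum. Beck~\cite{beck} colored the integers so that monochromatic progressions are short compared with their difference. Our chaining estimate adapts the restricted isometry arguments of~\cite{rv,hr}, and Fourier $\ell_1$ bounds for linear recurrences, related to one step below, appear in~\cite{ostrovskii}. Two further ingredients are needed here. One is a construction that makes every window of an infinite sequence well behaved. The other is a bound showing that Kalman error trajectories are locally combinations of sinusoids with small total amplitude.

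Section~\ref{sec:prob} sets up the problem, Section~\ref{sec:seq} constructs the sequence, and Section~\ref{sec:main} applies it to scheduling. Section~\ref{sec:con} discusses what remains open.

\textbf{Notation:} $\Z_+$ is the set of nonnegative integers, and the circle $\T=\R/\Z$ is identified with $[0,1)$. We write $|\cdot|$ for the Euclidean norm or the size of a finite set, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $\mathrm{i}=\sqrt{-1}$. Logarithms are natural. The constants $K_1,K_2,\dots$ and those hidden in $O(\cdot)$ are positive and absolute.

\section{Problem Formulation}\label{sec:prob}

The process and its $M$ sensors are
\[
x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t),\qquad x(t)\in\R^n .
\]
The noises are independent, white and Gaussian, with covariances $\Phi^w\succ0$ and $\Phi^v_i\succ0$. They are independent of $x(0)\sim\mathcal N(0,\phi_0)$. The outputs may have any dimensions. Put $S_i=C_i^T(\Phi^v_i)^{-1}C_i$, and for $S\succeq0$ define
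\[
\rho_S(Q)=\Phi^w+A(Q^{-1}+S)^{-1}A^T ,
\]
extended to singular $Q$ by continuity. This map is increasing in $Q$ and decreasing in $S$. Under a schedule $\sigma:\Z_+\to\{1,\dots,M\}$, the prediction covariance obeys $\Sigma^\sigma_{t+1}=\rho_{S_{\sigma(t)}}(\Sigma^\sigma_t)$ with $\Sigma^\sigma_0=\phi_0$. Following~\cite{zhao}, we call $\sigma$ \emph{feasible} if $\Sigma_t^\sigma$ is bounded, and we set
\[
\bar J_\infty(\sigma)=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}\tr\Sigma_t^\sigma,\qquad
\bar V^*=\inf_{\sigma\text{ feasible}}\bar J_\infty(\sigma).
\]

\begin{prop}[Lemma 2, Theorem 1 and Corollary 1 of~\cite{zhao}]\label{prop:zhao}
Feasibility does not depend on $\phi_0$. Under a feasible schedule, any two covariance trajectories approach each other exponentially fast, and $\bar J_\infty(\sigma)$ does not depend on $\phi_0$.
\end{prop}

\begin{assumption}\label{ass}
The system has at least one feasible schedule.
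\end{assumption}

Let $\Xu$ be the spectral subspace of $A$ for the eigenvalues of modulus at least one. The pair $(A,S)$ is \emph{detectable} if no nonzero $x\in\Xu$ has $SA^jx=0$ for all $j\ge0$. Since $\Phi^w\succ0$, the iterates of $\rho_S$ are bounded exactly when $(A,S)$ is detectable, and they then converge to a unique fixed point, which is positive definite~\cite{am}. By monotonicity, Assumption~\ref{ass} implies that $(A,\sum_iS_i)$ is detectable.

Let $q=(q_1,\dots,q_M)$ be a probability vector with smallest entry $q_{\min}>0$. The \emph{relaxed covariance} $\bar\Sigma$ and the \emph{total signal-to-noise ratio per step} are defined by
\begin{equation}\label{eq:relax}
\bar S=\sum_iq_iS_i,\qquad \bar\Sigma=\rho_{\bar S}(\bar\Sigma),\qquad \operatorname{snr}=\sum_i\tr(S_i\bar\Sigma).
\end{equation}
The relaxed filter receives the fraction $q_i$ of the information of sensor $i$ at every step. The number $\operatorname{snr}$ does not depend on the state coordinates.

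A schedule is \emph{universally feasible} if it is feasible for every $M$-sensor system, of any dimension, that satisfies Assumption~\ref{ass}. The usual schedules are not.

\begin{example}[Ring of Random Walks]\label{ex:ring}
Let $A$ be the cyclic shift of $\R^d$ and let $\Phi^w=wI$ with $w>0$. Sensor $i$ reads the first coordinate with unit noise variance, and all the other sensors have zero output matrices. The state consists of $d$ random walks, each of which passes sensor $i$ once every $d$ steps. Always using sensor $i$ is feasible. If $\sigma$ omits $i$ along an $L$-term arithmetic progression of difference $d$, then one walk goes unread for $Ld$ steps, and its error variance reaches at least $Ldw$.

Let $M\ge2$. An eventually periodic schedule is constant along an infinite progression, so it is not universally feasible. An i.i.d.\ schedule almost surely omits some sensor for arbitrarily long runs, so it already fails for $d=1$.
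\end{example}

\begin{problem}\label{prob}
Given only $q$, find a universally feasible schedule whose covariance stays close to $\bar\Sigma$.
\end{problem}

\section{A Sampling Sequence and Its Properties}\label{sec:seq}

For a finite interval $I\subset\Z$ and $u\in\R^I$, put $\|u\|_I^2=\sum_{t\in I}u_t^2$. Let $\|u\|_{*,I}$ be the least mass of a nonnegative measure $\nu$ on $[0,2\pi]^2$ such that
\[
u_t=\int\cos(\omega t+\varphi)\,d\nu(\omega,\varphi),\qquad t\in I .
\]
This is a norm. It dominates $\max_t|u_t|$, is invariant under time shifts, and does not increase under restriction to a subinterval. For square-summable vector sequences $a$ and $b$, the Parseval and Cauchy--Schwarz relations give
\begin{equation}\label{eq:corr}
u_t=\sum_{j\in\Z}a_j^Tb_{t+j}\ \text{ on }I\quad\Longrightarrow\quad\|u\|_{*,I}\le\|a\|_{\ell_2}\|b\|_{\ell_2}.
\end{equation}
A \emph{recurrent sequence of order $n$} is a sequence $u_t=c^TF^tx$, $t\in\Z$, that is not identically zero, where $F$ is a real invertible matrix of size at most $n$.

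Let $N=2^k$ with $k\ge1$. A block $(\theta_0,\dots,\theta_{N-1})\in\T^N$ is \emph{good} if it has the following two properties.
\begin{itemize}
\item[(G1)] For every arc $J$, of length $p$ say, every interval $I\subset[0,N)$, every $u\in\R^I$ and every $\eta\in(0,1]$,
\[
\Big|\sum_{t\in I}(\one_J(\theta_t)-p)u_t^2\Big|\le\eta p\|u\|_I^2+\frac{10^6k^4}{\eta}\|u\|_{*,I}^2 .
\]
\item[(G2)] For every $n\ge1$, every closed arc $J$ of length at least $402nk/N$ and every recurrent sequence $u$ of order $n$, some $t\in[0,N)$ has $\theta_t\in J$ and $u_t\ne0$.
\end{itemize}
The set of good blocks is invariant under a common rotation of all the $\theta_t$. It is also closed. This is clear for (G2), and for (G1) it follows by comparing $J$ with slightly larger and slightly smaller arcs.

Put $\psi(x)=e^x-1-x\ge0$. A probability law on $\T^N$ is \emph{$\kappa$-concentrated} if it is invariant under common rotations and, for all bounded measurable $g_t:\T\to\R$,
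\begin{equation}\label{eq:conc}
\E\,e^{X}\le\exp\Big(\kappa\sum_t\int_\T\psi(g_t)\Big),\qquad X=\sum_t\Big(g_t(\theta_t)-\int_\T g_t\Big).
\end{equation}
Rotation invariance makes each $\theta_t$ uniform, so that $\E X=0$.

\begin{lem}\label{lem:G1}
Under a $2$-concentrated law, (G1) fails with probability at most $2^{-k-2}$.
\end{lem}
\begin{IEEEproof}
\textbf{Step (i): an exponential inequality.} For a fixed arc $J$ of length $p$, put $e_t=\one_J(\theta_t)-p$. Every real $f$ satisfies $e^{f-f^2}\le1+f+f^2$, because $e^f\le1+f+f^2$ for $f\le1$ and the left side is below one for $f>1$. Hence $\psi(f-f^2)\le2f^2$. Taking $g_t=(f_t-f_t^2)\one_J$ in~(\ref{eq:conc}) gives, for all real $f_t$, the following self-normalized bound in the style of~\cite{bt}:
\begin{equation}\label{eq:self}
\E\exp\Big(\sum_te_tf_t-\sum_t(e_t+4p)f_t^2\Big)\le1 .
\end{equation}

\textbf{Step (ii): finite approximations.} Let $\mathcal D$ be the set of sinusoids $\cos(\omega t+\varphi)$ with $\omega$ and $\varphi$ multiples of $2\pi/(16N^2)$. Then $|\mathcal D|\le2^{12k}$, and every sinusoid is within $1/(4N)$ of a member of $\mathcal D$ on $[0,N)$.

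By homogeneity we may assume $\|u\|_{*,I}=1$. For $1\le j\le k$, draw $m_j=16k4^j$ independent sinusoids from a probability measure representing $u$. By Hoeffding's inequality, their average differs from $u$ by more than $2^{-j-1}$ somewhere on $I$ with probability at most $2Ne^{-2k}<1$. So some average $u^{(j)}$ of $m_j$ members of $\mathcal D$ is within $2^{-j}$ of $u$ on $I$. Set
\[
v^{(0)}=0,\qquad v^{(j)}=\max\{|u^{(j)}|-2^{-j},0\},\qquad d^{(j)}=(v^{(j)})^2-(v^{(j-1)})^2 .
\]
On $I$ we have $0\le|u|-v^{(j)}\le2^{1-j}$. Therefore
\begin{equation}\label{eq:chain}
|d^{(j)}_t|\le2^{3-j}|u_t|,\qquad \Big|u_t^2-\sum_{j=1}^kd^{(j)}_t\Big|\le\frac4N .
\end{equation}
The sequence $d^{(j)}$ belongs to a fixed family of at most $|\mathcal D|^{2m_j}\le\exp(267k^24^j)$ sequences.

\textbf{Step (iii): a union bound.} A \emph{grid arc} is a half-open arc with endpoints in $\frac1N\Z$. Consider all grid arcs, all intervals $I$, both signs, and all $\beta\in\{2^{-1},\dots,2^{-k-3}\}$. There are at most $2^{8k}$ combinations. For each of them, each $j$ and each member $d$ of the $j$th family, apply~(\ref{eq:self}) to
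\[
f=\pm\frac{\beta4^j}{64k}\,d\,\one_I .
\]
By Markov's inequality, all the resulting exponents are at most $300k^24^j$, except on an event of probability at most
\[
\sum_{j=1}^k2^{8k}\exp(-33k^24^j)\le2^{-k-2}.
\]
Outside this event, (\ref{eq:chain}) and $e_t+4p\ge0$ give
\[
\Big|\sum_{t\in I}e_td_t^{(j)}\Big|\le\frac\beta k\sum_{t\in I}(e_t+4p)u_t^2+\frac{19200k^3}{\beta}.
\]
Put $D=\sum_{t\in I}e_tu_t^2$. Summing over $j$ yields $|D|\le\beta(D+4p\|u\|_I^2)+19200k^4/\beta+4$, and hence
\[
|D|\le8\beta p\|u\|_I^2+38400k^4/\beta+8 .
\]
If $\eta>1/N$, choose $\beta\in(\eta/16,\eta/8]$. An arbitrary arc lies between two grid arcs whose lengths differ from its own by at most $2/N$. Since $\|u\|_I^2\le N$, this adds at most $4$ to the bound, and (G1) follows. If $\eta\le1/N$, then (G1) follows from $|D|\le N$.
\end{IEEEproof}

\begin{lem}\label{lem:G2}
Under a $2$-concentrated law, (G2) fails with probability at most $2^{-k-2}$.
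\end{lem}
\begin{IEEEproof}
Only values of $n$ with $402nk\le N$ matter. We first count the subsets of $[0,N)$ of size $s$ that occur as the support of a recurrent sequence $u$ of order $n$.

The shortest recurrence of $u$ has the form $u_{t+m}=\sum_{j<m}a_ju_{t+j}$ with $1\le m\le n$ and $a_0\ne0$. Thus $u$ never has $n$ consecutive zeros, and $s\ge N/(2n)$. Among $\lfloor N/(2n)\rfloor$ disjoint windows of length $2n$, one contains $r$ nonzero terms with $1\le r\le4ns/N$. Let it start at $t_0$.

By minimality, the Hankel matrix $(u_{t_0+i+j})_{0\le i,j<m}$ is nonsingular. Cramer's rule gives $a_j=P_j/P$, where $P$ and $P_j$ are polynomials of degree at most $m$ in the $r$ nonzero terms, and $PP_0\neq0$ at the actual values. Run the recurrence forward and backward from $t_0$. Each $u_t$, $0\le t<N$, becomes a polynomial of degree at most $nN+1$ in these $r$ terms, divided by a power of $P$ or of $P_0$. The polynomials depend only on $m$, $t_0$ and the $r$ positions.

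A list of $N$ polynomials of degree at most $d$ in $r$ variables has at most $\binom{Nd+r}{r}\le(Nd+1)^r$ zero patterns~\cite{rbg}. Here this is at most $N^{3r}$. There are at most $N^3$ choices of $(m,t_0,r)$ and at most $N^r$ choices of positions. The number of supports of size $s$ is therefore at most
\[
N^{28ns/N}\le\exp(20nks/N).
\]

Each arc in (G2) contains one of at most $N$ grid arcs of length $p=400nk/N$. Fix such a grid arc $J$ and a support of size $s$. In~(\ref{eq:conc}), take $g_t=-\frac12\one_J$ on the support and $g_t=0$ elsewhere. Then $\E e^X\le e^{ps/4}$. If no $\theta_t$ on the support lies in $J$, then $X=ps/2$, so this has probability at most $e^{-ps/4}=\exp(-100nks/N)$. Summing over supports, arcs, $s$ and $n$ gives at most $N^3e^{-40k}\le2^{-k-2}$.
\end{IEEEproof}

Independent draws make most blocks good, but a bound at all times requires every block to be good. We remove the bad blocks one scale at a time and check that concentration survives.

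\begin{prop}\label{prop:seq}
There is a sequence $(\theta_t)_{t\in\Z_+}$ in $\T$ such that the following hold for every arc $J$ of length $p>0$ and every nonempty finite interval $I\subset\Z_+$.
\begin{itemize}
\item[(P1)] For all $u\in\R^I$ and $\eta\in(0,1]$,
\[
\Big|\sum_{t\in I}(\one_J(\theta_t)-p)u_t^2\Big|\le\eta p\|u\|_I^2+\frac{K_1\log^4(2|I|)}{\eta}\|u\|_{*,I}^2 .
\]
\item[(P2)] If $|I|\ge K_1(n/p)\log(2n/p)$ and $u$ is a recurrent sequence of order $n$, then some $t\in I$ has $\theta_t\in J$ and $u_t\ne0$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
Put $\gamma_k=2^{-k-1}$ and $\kappa_k=\prod_{j=1}^k(1-\gamma_j)^{-1}\le2$. We construct a $\kappa_k$-concentrated law $\mu_k$ on blocks of length $2^k$. The uniform law $\mu_0$ on $\T$ is $1$-concentrated, since $\int e^g\le\exp(\int e^g-1)$.

Given $\mu_{k-1}$, let $\mu'$ be the law of two independent blocks placed side by side. It is $\kappa_{k-1}$-concentrated. By Lemmas~\ref{lem:G1} and~\ref{lem:G2}, it gives the good blocks probability at least $1-\gamma_k$. Let $\mu_k$ be $\mu'$ conditioned on the good blocks. This law is still rotation invariant, so $X$ in~(\ref{eq:conc}) has mean zero under both laws. Write $U=\sum_t\int\psi(g_t)$. Since $\psi\ge0$,
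\[
\E_{\mu_k}e^X=1+\E_{\mu_k}\psi(X)\le1+\frac{\E_{\mu'}\psi(X)}{1-\gamma_k}\le1+\frac{e^{\kappa_{k-1}U}-1}{1-\gamma_k}\le e^{\kappa_kU},
\]
where the last step is Bernoulli's inequality. This completes the induction.

Under $\mu_k$, every aligned sub-block $[m2^j,(m+1)2^j)$ with $1\le j\le k$ is good almost surely. The infinite sequences whose first $2^k$ terms have this property therefore form nonempty, closed, nested subsets of the compact space $\T^{\Z_+}$. Choose $\theta$ in their intersection.

For (P1), take the least $k\ge1$ with $2^k\ge|I|$ and apply (G1) to the at most two aligned blocks of length $2^k$ that meet $I$. For (P2), take the least $k\ge1$ with $2^k/k\ge804n/p$, so that $2^k=O((n/p)\log(2n/p))$. An interval of length $2^{k+1}$ contains an aligned block of length $2^k$. Apply (G2) to this block and a closed subarc of $J$ of length $p/2$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

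Fix the sequence of Proposition~\ref{prop:seq}. For any $M$ and any positive probability vector $q$, define
\begin{equation}\label{eq:sched}
\sigma_q(t)=i\quad\Longleftrightarrow\quad\theta_t\in J_i:=[\,q_1+\dots+q_{i-1},\ q_1+\dots+q_i).
\end{equation}
Taking $u\equiv1$ in (P1) shows that $\sigma_q$ uses sensor $i$ with limiting frequency $q_i$.

\subsection{Feasibility without a Model}

We say that $\sigma$ has \emph{observation window $W$} for a system if, for every $t_0\in\Z_+$, the map $x\mapsto(C_{\sigma(t_0+j)}A^jx)_{0\le j<W}$ is injective on $\Xu$.

\begin{lem}\label{lem:window}
A schedule with a finite observation window is feasible.
\end{lem}
\begin{IEEEproof}
Split $x(t_0)=x_u+x_s$ along $\Xu$ and the stable spectral subspace. The covariance of $x_s$ is bounded in $t_0$. At most $M^W$ different maps occur in the definition above, and we fix a left inverse on $\Xu$ for each. Applying it to the $W$ measurements gives an estimate $\hat x_u$. The error $x(t_0+W)-A^W\hat x_u$ is linear in $x_s$ and in the noises of the window, with coefficient matrices from a finite set. Its covariance is thus bounded in $t_0$, and it dominates $\Sigma^\sigma_{t_0+W}$.
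\end{IEEEproof}

\begin{thm}[Universal Feasibility]\label{thm:feas}
For every positive probability vector $q$ and every system satisfying Assumption~\ref{ass}, the schedule $\sigma_q$ is feasible and has observation window
\[
W=\Big\lceil K_1\frac{n}{q_{\min}}\log\frac{2n}{q_{\min}}\Big\rceil .
\]
\end{thm}
\begin{IEEEproof}
Fix $t_0$ and a nonzero $x\in\Xu$. The matrix $A$ is invertible on $\Xu$. By detectability, there is a row $c^T$ of some $C_i$ such that $u_t=c^T(A|_{\Xu})^{t-t_0}x$ is not identically zero. By (P2), some $t\in[t_0,t_0+W)$ has $\sigma_q(t)=i$ and $u_t\ne0$. This proves injectivity, and Lemma~\ref{lem:window} gives feasibility.
\end{IEEEproof}

\begin{rem}\label{rem:det}
The proof uses only the detectability of $(A,\sum_iS_i)$, which is therefore equivalent to Assumption~\ref{ass}. The window is optimal up to the logarithm. Indeed, each window for the ring of dimension $n$ must contain $n$ readings of sensor $i$, so limiting frequency $q_i$ forces $W\ge n/q_i$.
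\end{rem}

If no bound on the window is required, Example~\ref{ex:ring} is the only obstruction.

\begin{prop}\label{prop:char}
A schedule is universally feasible if and only if, for every $d\ge1$, there is an $L$ such that every sensor is used on every $L$-term progression of difference $d$ in $\Z_+$.
\end{prop}
\begin{IEEEproof}
Example~\ref{ex:ring} gives necessity. Suppose that $\sigma$ meets the condition but has no finite observation window for some system satisfying Assumption~\ref{ass}. For every $W$ there are then a time $t_W$ and a unit vector $x_W\in\Xu$ with $C_{\sigma(t_W+j)}A^jx_W=0$ for $0\le j<W$. Along a subsequence, $x_W\to x$ and $\sigma(t_W+\cdot)\to\sigma'$ pointwise. The schedule $\sigma'$ inherits the condition, and $C_{\sigma'(j)}A^jx=0$ for all $j$.

For a row $c^T$ of some $C_i$, the sequence $c^TA^jx$ is not identically zero. It is not eventually zero either, because $A$ is invertible on $\Xu$. By the Skolem--Mahler--Lech theorem~\cite{lech}, the zero set of a real linear recurrence is eventually periodic. Hence $c^TA^jx\neq0$ along an infinite progression. The schedule $\sigma'$ uses sensor $i$ on this progression, a contradiction. Lemma~\ref{lem:window} completes the proof.
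\end{IEEEproof}

\subsection{Tracking the Relaxed Covariance}

Take $\phi_0=\bar\Sigma$ and a final time $\tau\ge1$. For a path $x=(x_0,\dots,x_\tau)$ in $\R^n$, define
\begin{equation}\label{eq:energy}
\mathcal E^\sigma(x)=x_0^T\phi_0^{-1}x_0+\sum_{t=0}^{\tau-1}\Big(x_t^TS_{\sigma(t)}x_t+\big|(\Phi^w)^{-1/2}(x_{t+1}-Ax_t)\big|^2\Big).
\end{equation}
By Bayes' rule, the matrix $\Lambda^\sigma$ of this quadratic form is the inverse of the conditional covariance of the path given the measurements before time $\tau$. Thus $\Sigma^\sigma_\tau$ is the last diagonal block of $(\Lambda^\sigma)^{-1}$. Define $\bar{\mathcal E}$ and $\bar\Lambda$ in the same way, with $\bar S$ in place of $S_{\sigma(t)}$. The last diagonal block of $\bar\Lambda^{-1}$ is $\bar\Sigma$.

Write $S_i=\sum_{c\in\mathcal C_i}cc^T$ for a finite list of vectors $\mathcal C_i$. Below, $\sum_c$ runs over all these lists.

\begin{lem}[Local Amplitude Bound]\label{lem:amp}
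Let Assumption~\ref{ass} hold, let $\delta>0$ satisfy $\operatorname{snr}\le\delta$, and let $N\ge n/(\delta q_{\min})$ be an integer. Put $I_k=[\tau-(k+1)N,\tau-kN)$ for $k\ge0$. Then every path satisfies
\[
\sum_c\sum_{k\ge0}\|c^Tx\|^2_{*,I_k\cap\Z_+}\le30\,\delta\,\bar{\mathcal E}(x).
\]
\end{lem}
\begin{IEEEproof}
Choose coordinates in which $\bar\Sigma=I$, so that $\sum_c|c|^2\le\delta$. We write the path as a backward recursion and then bound its forced and free parts on each interval.

\textbf{Step (i): the backward recursion.} Put
\[
P=(I+\bar S)^{-1},\qquad G=PA^T,\qquad R=P-GG^T=\big(P^{-1}+A^T(\Phi^w)^{-1}A\big)^{-1}.
\]
The last equality uses $\Phi^w+APA^T=I$. We have $0\prec R\preceq I-GG^T$, and so $\|G\|<1$. Define $f_t$ by
\begin{equation}\label{eq:back}
x_t=Gx_{t+1}+R^{1/2}f_t .
\end{equation}
Completing the square in $x_t$ gives
\begin{equation}\label{eq:square}
|x_t|^2+x_t^T\bar Sx_t+\big|(\Phi^w)^{-1/2}(x_{t+1}-Ax_t)\big|^2=|x_{t+1}|^2+|f_t|^2 .
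\end{equation}
Extend the path to $t<0$ by~(\ref{eq:back}) with $f_t=0$. Summing~(\ref{eq:square}) yields
\begin{equation}\label{eq:budget}
\bar{\mathcal E}(x)=|x_\tau|^2+\sum_{t<\tau}|f_t|^2,\qquad \sum_{t<\tau}x_t^T\bar Sx_t\le\bar{\mathcal E}(x).
\end{equation}
It suffices to prove the lemma for the full intervals $I_k$.

Let $I_k^+=I_{k+1}\cup I_k\cup I_{k-1}$, with $I_{-1}$ empty. Each time belongs to at most three of these sets. For a given $k$, let $b\le\tau$ be the first time after $I_k^+$. On $I_k^+$, split $x=x'+x''$, where
\[
x'_t=G^{b-t}x_b,\qquad x''_t=\sum_{s=t}^{b-1}G^{s-t}R^{1/2}f_s .
\]
Write $F_k=\sum_{t\in I_k^+}|f_t|^2$.

\textbf{Step (ii): the forced part.} We have $\sum_{j\ge0}G^jR(G^T)^j\preceq I$. Apply~(\ref{eq:corr}) to the sequence $R^{1/2}(G^T)^jc$, $j\ge0$, and to $f$ restricted to $I_k^+$. Also apply~(\ref{eq:square}) to $x''$, which obeys~(\ref{eq:back}) with $x''_b=0$. These give, respectively,
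\begin{equation}\label{eq:forced}
\|c^Tx''\|_{*,I_k}^2\le|c|^2F_k,\qquad\sum_{t\in I_k^+}(x''_t)^T\bar Sx''_t\le F_k .
\end{equation}

\textbf{Step (iii): the free part.} First let $k=0$, so that $b=\tau$. With $B=(I-GG^T)^{1/2}$ we have $\sum_{j\ge0}G^jB^2(G^T)^j=I$. Hence
\[
c^Tx'_t=\sum_{j\ge0}\big(B(G^T)^{\tau-t+j}c\big)^T\big(B(G^T)^jx_\tau\big).
\]
After reversing both sequences, (\ref{eq:corr}) gives $\|c^Tx'\|_{*,I_0}\le|c|\,|x_\tau|$.

Now let $k\ge1$ and $u=c^Tx'$. Form the matrix $H=(u_{r+s})$, with rows $r\in I_{k+1}\cup I_k$ and columns $0\le s<N$. Its entries factor as $(c^TG^{N-s})(G^{b-N-r}x_b)$, so its rank is at most $n$. Its squared Frobenius norm is at most $N\|u\|_{I_k^+}^2$. Its singular values therefore sum to at most $\sqrt{nN}\,\|u\|_{I_k^+}$. For $t\in I_k$,
\[
u_t=\frac1N\sum_{s=0}^{N-1}H_{t-s,s}.
\]
Applying~(\ref{eq:corr}) to each term of the singular value decomposition gives $\|u\|^2_{*,I_k}\le(n/N)\|u\|^2_{I_k^+}$. Now use $\sum_ccc^T\preceq\bar S/q_{\min}$, the identity $x'=x-x''$, and~(\ref{eq:forced}):
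\[
\sum_c\|c^Tx'\|_{*,I_k}^2\le\frac{2n}{Nq_{\min}}\Big(\sum_{t\in I_k^+}x_t^T\bar Sx_t+F_k\Big).
\]
By~(\ref{eq:budget}), the sum of these bounds over $k\ge1$ is at most $12\delta\bar{\mathcal E}(x)$. The forced parts and the free part for $k=0$ together contribute at most $3\delta\bar{\mathcal E}(x)$. Recombining $x'$ and $x''$ costs a factor of two.
\end{IEEEproof}

Together with Theorem~\ref{thm:feas}, the next result solves Problem~\ref{prob} for weak measurements.

\begin{thm}[Universal Tracking]\label{thm:track}
Let $q$ be a positive probability vector. Let the system satisfy Assumption~\ref{ass} and have $\operatorname{snr}\le\delta$, where $0<\delta\le1$. Suppose that
\begin{equation}\label{eq:eps}
\varepsilon:=K_2\sqrt\delta\,\log^2\frac{4n}{\delta q_{\min}}\le\frac12 .
\end{equation}
If $\phi_0=\bar\Sigma$, then
\begin{equation}\label{eq:track}
\frac{\bar\Sigma}{1+\varepsilon}\preceq\Sigma_t^{\sigma_q}\preceq\frac{\bar\Sigma}{1-\varepsilon}\qquad\text{for all }t\in\Z_+ .
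\end{equation}
For any other $\phi_0$, the same bounds hold up to an exponentially vanishing term. For every $\phi_0$,
\begin{equation}\label{eq:avg}
\tr\bar\Sigma\le\bar J_\infty(\sigma_q)\le(1+2\varepsilon^2)\tr\bar\Sigma .
\end{equation}
\end{thm}
\begin{IEEEproof}
Write $\sigma=\sigma_q$ and take $K_2=1+30K_1$. By Proposition~\ref{prop:zhao}, it is enough to treat $\phi_0=\bar\Sigma$.

\textbf{Step (i): the bound at each time.} For every path,
\[
\mathcal E^\sigma(x)-\bar{\mathcal E}(x)=\sum_i\sum_{c\in\mathcal C_i}\sum_{t=0}^{\tau-1}(\one_{J_i}(\theta_t)-q_i)(c^Tx_t)^2 .
\]
Take $N=\lceil n/(\delta q_{\min})\rceil$ and $\eta=\varepsilon/K_2$. Then $\delta\log^4(2N)\le\eta^2$. Apply (P1) on each nonempty $I_k\cap\Z_+$, followed by Lemma~\ref{lem:amp}:
\begin{equation}\label{eq:forms}
|\mathcal E^\sigma(x)-\bar{\mathcal E}(x)|\le\eta\sum_{t=0}^{\tau-1}x_t^T\bar Sx_t+\frac{30K_1\delta\log^4(2N)}{\eta}\,\bar{\mathcal E}(x)\le\varepsilon\,\bar{\mathcal E}(x).
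\end{equation}
Thus $(1-\varepsilon)\bar\Lambda\preceq\Lambda^\sigma\preceq(1+\varepsilon)\bar\Lambda$. Inverting and taking the last diagonal block proves~(\ref{eq:track}).

\textbf{Step (ii): the average.} The matrix $Z=\bar\Lambda^{-1/2}(\Lambda^\sigma-\bar\Lambda)\bar\Lambda^{-1/2}$ has norm at most $\varepsilon\le1/2$. Hence
\[
0\preceq(I+Z)^{-1}-I+Z\preceq2\varepsilon^2I .
\]
It follows that $0\preceq\Sigma_\tau^\sigma-\bar\Sigma+L_\tau\preceq2\varepsilon^2\bar\Sigma$, where $L_\tau$ is the last diagonal block of $\bar\Lambda^{-1}(\Lambda^\sigma-\bar\Lambda)\bar\Lambda^{-1}$.

Use the coordinates of Lemma~\ref{lem:amp}. By~(\ref{eq:budget}), the vectors $x_\tau,f_0,\dots,f_{\tau-1}$ are independent standard Gaussians under the law $\mathcal N(0,\bar\Lambda^{-1})$. So the $(t,\tau)$ block of $\bar\Lambda^{-1}$ is $G^{\tau-t}$, and
\[
L_\tau=\sum_{j=1}^{\tau}(G^j)^T\big(S_{\sigma(\tau-j)}-\bar S\big)G^j .
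\]
Since $\|G\|<1$ and $\sigma$ has limiting frequencies $q$, the time averages of $L_\tau$ tend to zero. This remains true in the original coordinates, where taking traces gives~(\ref{eq:avg}).
\end{IEEEproof}

To compare with $\bar V^*$, extend the relaxed cost to the closed simplex by $V_{\rm rel}(q)=\sup_k\tr\rho_{\bar S}^k(0)$. It equals $\tr\bar\Sigma$ if $(A,\bar S)$ is detectable and is infinite otherwise. The next lemma is the discrete-time form of a familiar convexity bound~\cite{leny}.

\begin{lem}\label{lem:relax}
The function $V_{\rm rel}$ is convex and attains its minimum. Under Assumption~\ref{ass}, this minimum is at most $\bar V^*$.
\end{lem}
\begin{IEEEproof}
Let $\Gamma_k(S^{(0)},\dots,S^{(k-1)})=\tr\big(\rho_{S^{(k-1)}}\circ\dots\circ\rho_{S^{(0)}}(0)\big)$. The first step gives $\Phi^w\succ0$. By~(\ref{eq:energy}) with this initial covariance, $\Gamma_k$ is the trace of a diagonal block of the inverse of a positive definite matrix that is affine in the arguments. It is therefore convex and continuous. Hence $V_{\rm rel}$ is convex and lower semicontinuous.

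For any schedule, monotonicity gives $\tr\Sigma^\sigma_{t+k}\ge\Gamma_k(S_{\sigma(t)},\dots,S_{\sigma(t+k-1)})$. Average over $t$, apply Jensen's inequality, and pass to a subsequence on which the sensor frequencies converge to some $q$. This gives $\bar J_\infty(\sigma)\ge\Gamma_k(\bar S,\dots,\bar S)$ for every $k$, so $\bar J_\infty(\sigma)\ge V_{\rm rel}(q)$.
\end{IEEEproof}

\begin{cor}\label{cor:opt}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Let $q$ minimize $V_{\rm rel}$, and omit the sensors with $q_i=0$ in~(\ref{eq:relax}), (\ref{eq:sched}) and $q_{\min}$. If $\operatorname{snr}\le\delta\le1$ and~(\ref{eq:eps}) holds, then $\bar J_\infty(\sigma_q)\le(1+2\varepsilon^2)\bar V^*$.
\item Let $q$ be uniform, so that $\sigma_q$ uses no information about the model. If $\operatorname{snr}\le\delta\le1$ and~(\ref{eq:eps}) holds, then $\bar J_\infty(\sigma_q)\le(1+2\varepsilon^2)M\bar V^*$.
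\end{enumerate}
\end{cor}
\begin{IEEEproof}
In the first case $(A,\bar S)$ is detectable, so the retained sensors satisfy Assumption~\ref{ass} by Remark~\ref{rem:det}. Combine~(\ref{eq:avg}) with Lemma~\ref{lem:relax}. In the second case put $S=\sum_iS_i$. Iterating $\rho_{S/M}(MQ)\preceq M\rho_S(Q)$ from zero gives $\rho_{\bar S}^t(0)\preceq M\rho_S^t(0)\preceq M\Sigma_t^\sigma$ for every schedule $\sigma$. Hence $\tr\bar\Sigma\le M\bar V^*$.
\end{IEEEproof}

For two sensors there is an explicit alternative. Let $r_t=(-1)^{a(t)}$ be the Rudin--Shapiro sequence, where $a(t)$ counts the pairs of adjacent ones in the binary expansion of $t$. Let $\sigma_{\rm RS}$ use sensor $1$ when $r_t=1$ and sensor $2$ otherwise.

\begin{cor}\label{cor:rs}
The schedule $\sigma_{\rm RS}$ is universally feasible. For $q=(\frac12,\frac12)$, Theorem~\ref{thm:track} holds for $\sigma_{\rm RS}$ with~(\ref{eq:eps}) replaced by $\varepsilon:=K_3\sqrt{n\delta}\le1/2$.
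\end{cor}
\begin{IEEEproof}
On an aligned block of length $2^k$, the sum of $r_te^{\mathrm{i}\omega t}$ has modulus at most $2^{(k+1)/2}$~\cite{rudin}. An interval is a disjoint union of aligned dyadic blocks, at most two of each length. Hence $|\sum_{t\in I}r_te^{\mathrm{i}\omega t}|=O(\sqrt{|I|})$ for all $I$ and $\omega$.

Averaging over $d$th roots of unity shows that $r_t$ sums to $O(\sqrt{Ld})$ on an $L$-term progression of difference $d$. So both frequencies are $1/2$, and Proposition~\ref{prop:char} applies. A product of two sinusoids is an average of two sinusoids, which gives
\[
\Big|\sum_{t\in I}r_tu_t^2\Big|=O(\sqrt{|I|})\,\|u\|_{*,I}^2 .
\]
Using this in place of (P1) gives~(\ref{eq:forms}) with $\varepsilon=O(\sqrt N\delta)=O(\sqrt{n\delta})$. The rest of the proof is unchanged.
\end{IEEEproof}

\subsection{The Price of Model Independence}

In dimension two, Corollary~\ref{cor:rs} bounds the excess over the relaxed cost by $O(\delta)$. No fixed schedule achieves a smaller order, even when it is compared only with $\bar V^*$.

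\begin{thm}[Unavoidable Loss]\label{thm:lower}
There is an absolute constant $\delta_0>0$ with the following property. For every two-sensor schedule $\sigma$ and every $\delta\in(0,\delta_0]$, there is a system with $n=2$ and scalar sensors that satisfies Assumption~\ref{ass}, for which $q=(\frac12,\frac12)$ minimizes $V_{\rm rel}$, $\operatorname{snr}=\delta$, and, with $\phi_0=\bar\Sigma$,
\[
\bar J_\infty(\sigma)\ge(1+K_4\delta)\bar V^* .
\]
\end{thm}
\begin{IEEEproof}
Put $w=\delta/4\le1/8$ and $s=2w/(1+w)$. Let $A$ be the rotation by an angle $\omega/2$ to be chosen, and let
\[
\Phi^w=wI,\qquad S_1=\operatorname{diag}(s,0),\qquad S_2=\operatorname{diag}(0,s).
\]
For $q=(\frac12,\frac12)$ we get $\bar\Sigma=(1+w)I$ and $\operatorname{snr}=\delta$. A quarter turn commutes with $A$ and exchanges the sensors, so this $q$ is optimal by convexity.

\textbf{Step (i): a formula for the cost.} For any schedule, put $Y_t=\Sigma_t^{-1}+S_{\sigma(t)}$. With $\chi(y)=y^2/(1+wy)$ and $h(y)=y/(1+wy)=y-w\chi(y)$, we have
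\[
Y_{t+1}=Ah(Y_t)A^T+S_{\sigma(t+1)} .
\]
Since $Y_0\preceq2I$ and $h(2)+s\le2$, the eigenvalues $y_t^-\le y_t^+$ of $Y_t$ lie in $(0,2]$. Define
\[
\Psi(y)=\frac1y-1+\frac{\chi(y)-\chi(1)}{\chi'(1)} .
\]
Then $\Psi(1)=\Psi'(1)=0$. Also $\Psi''\ge1/4$ on $(0,2]$, and $\Psi''=O(1)$ on $[\frac12,\frac32]$. Using $s=2w\chi(1)$, we obtain
\begin{equation}\label{eq:excess}
\tr\Sigma_{t+1}-\tr\bar\Sigma=\Psi(y_t^+)+\Psi(y_t^-)+\frac{\tr Y_{t+1}-\tr Y_t}{w\chi'(1)} .
\end{equation}
The last term telescopes and has time average zero.

Let $z_t=(Y_t)_{11}-(Y_t)_{22}+2\mathrm{i}(Y_t)_{12}$, so that $|z_t|=y_t^+-y_t^-$. Put $e_t=1$ for sensor $1$ and $e_t=-1$ for sensor $2$. Then $z_0=se_0$ and
\begin{equation}\label{eq:z}
z_{t+1}=e^{\mathrm{i}\omega}g_tz_t+se_{t+1},\qquad g_t=\frac1{(1+wy_t^+)(1+wy_t^-)}\in[1-4w,1].
\end{equation}

\textbf{Step (ii): a resonant angle.} For a bounded sequence $a$, write $[a]^2=\limsup_\tau\frac1\tau\sum_{t<\tau}|a_t|^2$. For the given schedule, put $N=\lceil1/w\rceil$ and $b_t(\omega)=\sum_{j=1}^Ne_{t+j}e^{-\mathrm{i}\omega j}$. The mean of $|b_t(\omega)|^2$ over $\omega$ is $N$. By the reverse Fatou lemma, some $\omega$ has $[b(\omega)]^2\ge N$. Fix this $\omega$. Summing~(\ref{eq:z}) gives
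\[
s|b_t|\le|z_t|+|z_{t+N}|+4w\sum_{j=0}^{N-1}|z_{t+j}| .
\]
Minkowski's inequality gives $s\sqrt N\le10[z]$, and therefore $[z]^2\ge w/100$. Since $\Psi(y_t^+)+\Psi(y_t^-)\ge|z_t|^2/16$, equation~(\ref{eq:excess}) yields
\[
\bar J_\infty(\sigma)\ge\tr\bar\Sigma+w/1600 .
\]

\textbf{Step (iii): a schedule that knows the angle.} Now take $e_t=1$ if $\cos\omega\le0$, and $e_t=(-1)^t$ otherwise. Then $\tilde z_t=e_tz_t$ obeys $\tilde z_{t+1}=\zeta g_t\tilde z_t+s$ and $\tilde z_0=s$, where $|\zeta|=1$ and $\operatorname{Re}\zeta\le0$. Put $z^\circ=s/(1-\zeta)$. We have $|\tilde z_0-z^\circ|=|z^\circ|\le s$ and
\[
|\tilde z_{t+1}-z^\circ|\le g_t|\tilde z_t-z^\circ|+(1-g_t)|z^\circ| .
\]
Hence $|z_t|\le2s\le4w$ for all $t$.

Let $m_t=\frac12\tr Y_t$, so that $m_0=1$. Since $-2w\le h''\le0$ and $h(1)+s/2=1$, induction gives
\[
0\le1-m_{t+1}\le\frac{1-m_t}{1+w}+4w^3 .
\]
Thus $0\le1-m_t\le8w^2$ and $|y_t^\pm-1|\le4w$. This schedule is feasible, and~(\ref{eq:excess}) gives $\bar V^*\le\tr\bar\Sigma+O(w^2)$. Comparison with Step~(ii) proves the theorem for small $\delta$.
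\end{IEEEproof}

Finally, the logarithms of $n$ in Theorem~\ref{thm:feas} and in the bound~(\ref{eq:track}) cannot be replaced by constants.

\begin{prop}\label{prop:vdw}
Let $M\ge2$. For every schedule $\sigma$, every positive $q$ and all $\delta,K>0$, there is a system satisfying Assumption~\ref{ass}, with $\operatorname{snr}=\delta$, such that $\sigma$ has no observation window of length at most $Kn$, and $\Sigma_t^\sigma\preceq K\bar\Sigma$ fails for some $t$.
\end{prop}
\begin{IEEEproof}
By van der Waerden's theorem~\cite{vdw}, for every $L$ the schedule is constant on some $L$-term progression. Let $d$ be its difference and let $i$ be a sensor that it omits. Use Example~\ref{ex:ring} with $dw=q_i\delta^2/(1+q_i\delta)$. The matrix $\bar\Sigma$ is diagonal. Its largest entry $v$ belongs to the walk about to be read and solves $v=dw+(v^{-1}+q_i)^{-1}$. Hence $\operatorname{snr}=v=\delta$. One walk goes unread for $Ld=Ln$ steps, and its variance reaches at least $Lq_i\delta^2/(1+q_i\delta)$. Take $L$ large.
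\end{IEEEproof}

\section{Discussion and Conclusions}\label{sec:con}

By~\cite{zhao}, periodic schedules are nearly optimal once the model is known. With two or more sensors, none of them is even feasible for all models. We have shown that a single aperiodic sequence gives a feasible schedule for every system with positive definite noises that has one. Under the weak-measurement condition~(\ref{eq:eps}), it also follows the convex relaxation at every time after the transient. In that regime the design reduces to the choice of the frequencies, and Theorem~\ref{thm:lower} shows that the loss from this reduction has the best possible order in $\delta$, up to logarithms.

Three questions remain. First, Proposition~\ref{prop:seq} is an existence result, and we do not have an efficient construction with its logarithmic dependence on $n$. Second, the exact dependence on $n$ is open. Proposition~\ref{prop:vdw} shows that some growth is necessary for the ratio of the window to $n$ and for the pointwise bound, but it says nothing about the average cost. Third, when~(\ref{eq:eps}) fails, Theorem~\ref{thm:feas} still gives boundedness, but the best model-independent performance ratio is not determined here.

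\end{document}
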